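# Counting Mistakes: Polylogarithmic Error Dependence for $k$-Server with a Predicted Request Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the $k$-server problem when a forecast of the whole request sequence is available in advance. Known guarantees for this model, including that of AdaSwitch, grow linearly with the prediction error until they reach the prediction-free ratio. We show that the dependence on the number $m$ of mispredicted requests can be made polylogarithmic. On the line, on trees, on planar networks and in fixed dimension, a randomized policy has competitive ratio $O(\log^3(2+m/\mathrm{Opt}))$, regardless of the number of servers, the number of locations and the horizon. For caching, the optimal ratio is $\Theta(\log(2+m/\mathrm{Opt}))$. No such improvement exists if error is measured by the total distance $\varphi$ between predicted and realized requests: already on the line, the optimal ratio is then $\Theta(1+\varphi/\mathrm{Opt})$. The upper bounds are information-theoretic, and we do not claim an efficient implementation.

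## 1. Introduction

A learning-augmented algorithm is judged by its performance under a correct prediction, its performance under an arbitrary one, and the rate at which it degrades between the two. Over a long horizon a forecast is almost never exactly right, so this rate largely determines what the forecast is worth.

Chen, Chen, Dai and Zhou (2025) study online problems in which one prediction of the entire request sequence is supplied at the start. For $k$-server and caching, their AdaSwitch meta-algorithm is nearly optimal under a correct prediction and nearly matches a given online algorithm under any prediction. In between, its guaranteed ratio is linear in the error per unit of offline cost. They ask whether this dependence can be improved or is matched by lower bounds.

The linear rate has a simple cause. A plan that is optimal for the forecast withdraws servers from specific places, and every wrong entry can strike one of those places. Spreading the withdrawals at random makes them harder to hit. However, spreading them too widely makes the correctly predicted requests expensive. The right spread changes over time and differs between regions and distance scales.

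This paper shows that the two effects can be balanced at a polylogarithmic price. It also shows that the answer to the question of Chen et al. depends on whether errors are counted or measured by distance.

### 1.1. Our Contributions

**The Nested-Reserve Policy.** Section 4 constructs a policy over a hierarchy of regions. Each region keeps a small reserve that is operated by offline planning on the forecast. The rest of its servers are divided among its subregions by a rule that reacts only to large changes. A forecast error disturbs a reserve only in proportion to the reserve's small weight.

**Application I: Polylogarithmic Error Dependence.** On the line, trees, planar networks and spaces of fixed dimension, we obtain for every $\rho\in(0,1]$
$$\mathbb E[\mathrm{ALG}]\le O\big(\log^3(2/\rho)\big)\Big(\mathrm{Opt}+\sum_t\min\{d(e_t,e_t^*),\rho\}\Big).$$
Here $e_t$ and $e_t^*$ are the realized and predicted requests, and the diameter is at most one. Every error is thus clipped at $\rho$, and neither $k$ nor an additive constant appears. A single policy attains the resulting ratio at all error levels and remains nearly consistent and robust (Section 5).

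**Application II: Tight Rates for Caching and the Line.** Section 6 proves the lower bounds in Table 1. The previous guarantee in every row was $O(1+\lambda)$, capped by the prediction-free ratio.

*Table 1. Optimal ratio over all $k$ when the error is at most $\lambda\,\mathrm{Opt}$, for $\lambda\ge2$.*

| Space | Error measure | Upper bound | Lower bound |
|---|---|---|---|
| Caching | count | $O(\log\lambda)$ | $\Omega(\log\lambda)$ |
| Ultrametrics | count | $O(\log^2\lambda)$ | $\Omega(\log\lambda)$ |
| Trees, planar networks | count | $O(\log^3\lambda)$ | $\Omega(\log\lambda)$ |
| Line, fixed dimension | count | $O(\log^3\lambda)$ | $\Omega(\sqrt{\log\lambda})$ |
| Line | distance | $1+4\lambda$ (Chen et al.) | $\lambda/77$ |

## 2. Related Work

**The $k$-Server Problem.** Without predictions, the optimal deterministic ratio is $k$ (Coester, Koutsoupias and Zbysiński 2026). The worst-case randomized ratio is $\Theta(\log^2k)$ (Bubeck et al. 2023, OpenAI 2026). With $(1+\epsilon)k$ online servers, hierarchically separated trees of depth $L$ admit ratio $O(L\log(1/\epsilon))$ (Bubeck et al. 2018, Buchbinder et al. 2019). Our allocation rule is a Bayesian counterpart of that result. The main new step is to obtain its slack from the forecast, with no extra servers.

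**Request-Sequence Predictions.** The closest guarantees are those of Chen et al. (2025) and, for caching, Eliáš et al. (2024). Both are linear in the error. Jiang et al. (2020) rule out sublinear dependence for weighted paging when the forecast is released piece by piece. Azar et al. (2022) obtain ratios logarithmic in the total number of outliers for network design. Our bounds depend on errors per unit of optimal cost, so they remain informative over long horizons.

**Other Forms of Advice.** Antoniadis et al. (2023) achieve logarithmic error dependence for caching with predicted cache states. Lindermayr et al. (2022) and Chen, Liang, Wang and Xin (2026) study $k$-server with predicted actions. Action errors are not controlled by request errors, since a small change in the input can alter an optimal solution throughout (Coester, Tudose and Turoczy 2026).

**Techniques.** Designing online algorithms from the posterior law of the optimum and applying minimax is the approach of Kesselheim et al. (2026). Summarizing a region by quota-dependent costs is due to Coté et al. (2008). Our exchange argument is a flow form of the quasiconvexity of Koutsoupias and Papadimitriou (1995), and our rounding lemma adapts Bansal et al. (2015). The line lower bound uses cancellation across scales, as Peserico and Scquizzato (2021) do for matching. It is also related to the multiscale construction of Bienkowski et al. (2020).

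## 3. The Framework

Let $(X,d)$ be a finite metric space of diameter at most one, with $k$ servers in a given initial configuration. In period $t$, a request $e_t\in X\cup\{\bot\}$ arrives. Unless $e_t=\bot$, a server must visit $e_t$. We set $d(x,\bot)=1$ for $x\in X$.

A prediction $\mathbf e^*$ is revealed before period 1. Both sequences are eventually $\bot$ and are fixed before the policy randomizes. ALG is the policy's total movement, and Opt is the offline minimum. We allow several moves per period. The usual lazy simulation reduces this to one move per request at no extra cost.

Write $[x]_+=\max\{x,0\}$ and $\mathrm{Var}(a)=\sum_t|a_t-a_{t-1}|$. The notation $\lesssim$ hides an absolute constant.

**Definition 1 (Prediction errors).** The distance error, error count and clipped error are
$$\varphi=\sum_td(e_t,e_t^*),\qquad m=\sum_t\mathbb I(e_t\ne e_t^*),\qquad\varphi_\rho=\sum_t\min\{d(e_t,e_t^*),\rho\}.$$
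In particular, $\varphi_\rho\le\min\{\varphi,\rho m\}$.

**Definition 2 (Optimal ratio at an error level).** For a class of spaces, $R_m(\lambda)$ is the infimum of all $c$ with the following property. For every space in the class, every $k$ and every initial configuration, there is a constant $b$ such that each prediction admits a policy with $\mathbb E[\mathrm{ALG}]\le c\,\mathrm{Opt}+b$ whenever $m\le\lambda\,\mathrm{Opt}$. Define $R_\varphi(\lambda)$ likewise, with $\varphi$ in place of $m$.

**Definition 3 (Hierarchy).** A hierarchy of depth $L\ge1$ is a sequence of successively finer partitions $\mathcal P_0=\{X\},\mathcal P_1,\dots,\mathcal P_L$. A *region* $u\in\mathcal P_i$ has level $i$ and diameter at most $D_u=2^{-i}$. Regions of level $L$ are *cells*. We also fix a bound $D\in(0,2^{-L}]$ on the cell diameters.

For each request sequence, fix an optimal schedule that moves at most one server per period. Let $N_t(u)$ be its number of servers in $u$ after period $t$. Put $\zeta_t=d(e_t,e_t^*)$ if the two requests share a cell or are both $\bot$. Otherwise put $\zeta_t=D$ and call period $t$ *mismatched*. Define
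$$B=\sum_{u\text{ of level}\ge1}D_u\mathrm{Var}(N(u)),\qquad\Phi=\sum_t\zeta_t .$$

## 4. The Nested-Reserve Policy

We describe the policy for a finite horizon $T$ and a known prior over request sequences. The minimax theorem then removes the prior. Let $\mathcal F_t$ be the information in $e_1,\dots,e_t$.

### 4.1. Planning with a Changing Number of Servers

Let $Y$ be a finite metric space of diameter at most $\Delta>0$. A state is a nonnegative measure $\mu$ on $Y$, with total mass $|\mu|$. Let $\|\mu-\nu\|$ be the cheapest cost of turning $\mu$ into $\nu$ when mass moves at its distance cost and is created or deleted at cost $\Delta$ per unit. This is a norm. It equals the transportation distance for equal masses, and it is at least $\Delta\,\big||\mu|-|\nu|\big|$.

Suppose penalties $\pi_t(\mu)=\sum_ya_{t,y}[1-\mu(y)]_+$, with $a_{t,y}\ge0$, are known in advance. Set $V_T=0$ and
$$V_{t-1}(\mu)=\min_{|\nu|=|\mu|}\{\|\nu-\mu\|+\pi_t(\nu)+V_t(\nu)\},\qquad V_t^*(r)=\min_{|\mu|=r}V_t(\mu),$$
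$$c_t(r)=V_{t-1}^*(r)-V_t^*(r)\ge0,\qquad G_t(\mu)=V_t(\mu)-V_t^*(|\mu|)\ge0 .$$

**Lemma 1 (Planner).** *Fix an initial state $\mu_0$ of mass $r_0$.*

*(a) An online planner, told $r_t\ge0$ in period $t$, can choose states $\mu_t$ of mass $r_t$ with*
$$\sum_t\big(\|\mu_t-\mu_{t-1}\|+\pi_t(\mu_t)\big)\le G_0(\mu_0)+\sum_tc_t(r_t)+\Delta\,\mathrm{Var}(r).$$
*The states are integral if $\mu_0$ and all $r_t$ are.*

*(b) If $\nu_t$ is an adapted process of states with masses $r_t$ and $\nu_0=\mu_0$, then*
$$G_0(\mu_0)+\mathbb E\sum_tc_t(r_t)\le\mathbb E\Big[\sum_t\big(\pi_t(\nu_t)+\|\mathbb E[\nu_t\mid\mathcal F_{t-1}]-\nu_{t-1}\|\big)+\Delta\,\mathrm{Var}(r)\Big].$$

*(c) The numbers $H_{t,j}=c_t(j-1)-c_t(j)$ are nonnegative. For $j<j'$ and $a\le b$, they satisfy $\sum_{a<t\le b}(H_{t,j'}-H_{t,j})\le4\Delta$.*

Part (b) charges a comparison process only for its predictable movement. Its martingale fluctuations are free.

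### 4.2. Allocation over the Hierarchy

**Cell planners.** Each cell $v$ has a planner with $Y=v$ and $\Delta=D$, started from the servers initially in $v$. Its penalty is $2D[1-\mu(e_t^*)]_+$ if $e_t^*\in v$, and zero otherwise. We mark its quantities with a superscript $v$. Note that $H^v_{t,j}\le c_t^v(0)\le2D$.

**The tree.** Let $\mathcal T$ be the tree of regions, with $k$ *slots* $(v,1),\dots,(v,k)$ attached below each cell $v$ at level $L+1$. The edge above a node $u$ of level $i$ has length $D_u=2^{-i}$. Mass may sit at any node. Write $x(u)$ for the mass at $u$ and $x[u]$ for the mass of its subtree. Movement and penalties on $\mathcal T$ are
$$\|\sigma\|_{\mathcal T}=\sum_{u\ne\text{root}}D_u|\sigma[u]|,\qquad\Pi_t(x)=\sum_{v,j}H^v_{t,j}[1-x(v,j)]_+ .$$
The initial state $x_0$ has one unit at each slot $(v,j)$ with $j\le N_0(v)$. Let $s_t$ and $s_t^*$ be the first slots of the cells containing $e_t$ and $e_t^*$, when these exist.

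**Reserve planners.** Each region $u$ of level below $L$ has a planner on its subtree of $\mathcal T$, with $\Delta=2D_u$, started from the restriction of $x_0$. Its penalty is the restriction of $\Pi_t$, plus $2D_u[1-\mu(s_t^*)]_+$ when $e_t^*\in u$.

**Parameters.** Let $\delta=D/4$, so that $\delta\le1/(8L)$. For $1\le i\le L+1$, let $\theta_i=1-(i-1)/(2L)$. Define
$$z_\theta(h)=[1-h/\theta]_+,\qquad\tau_\theta(h)=\min\Big\{1,\frac{[\theta-h]_+}{\theta-\delta}\Big\}.$$
Then
$$z_\theta=\frac\delta\theta z_\delta+\Big(1-\frac\delta\theta\Big)\tau_\theta.\tag{1}$$
A region $u$ of level $i<L$ has reserve weight $w_u=\delta/\theta_{i+1}\le2\delta$.

**Algorithm 1 (Nested-Reserve).** Initialize $y_0(u,j)=\mathbb I(N_0(u)\ge j)$. In period $t$:

1. Observe $e_t$. For each region $u$ and each $j\le k$, compute $h_t(u,j)=\Pr(N_t(u)<j\mid\mathcal F_t)$.
2. For $u$ of level $i\ge1$, let $y_t(u,j)$ be the point nearest to $y_{t-1}(u,j)$ in the interval $[z_{\theta_{i+1}}(h_t(u,j)),\ \tau_{\theta_i}(h_t(u,j))]$. Put $q_t(u)=\sum_jy_t(u,j)$ and $q_t(\text{root})=k$.
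3. For $u$ of level below $L$, advance its reserve planner with mass
$$r_t(u)=\frac1{w_u}\Big(q_t(u)-(1-w_u)\sum_{v\text{ child of }u}q_t(v)\Big).$$
Let $\hat\mu_t^u$ be a copy of its state $\mu_t^u$. If $e_t\in u$, move just enough mass within the copy to have at least one unit at $s_t$.
4. For a cell $v$, let $x_t^v$ put mass $y_t(v,j)$ on slot $(v,j)$. Going upward, set $x_t^u=w_u\hat\mu_t^u+(1-w_u)\sum_{v\text{ child of }u}x_t^v$. Let $x_t=x_t^{\text{root}}$.
5. Round $x_t$ to a random integral state $\xi_t$ by Lemma EC.3.
6. Advance each cell planner with $\xi_t[v]$ servers. Serve $e_t$ by a round trip from the nearest server of its cell's planner.

**Theorem 1.** *For every hierarchy and every prediction, there is a randomized online policy such that, on every request sequence,*
$$\mathbb E[\mathrm{ALG}]\lesssim L\big(\mathrm{Opt}+B\ln(4/D)+\Phi\big).$$

*Proof idea.* Step 2 moves only when a posterior probability crosses a gap, so an upcrossing estimate bounds its movement. It never has to withdraw a server whose absence has probability below $\delta$. The children may therefore claim too many servers, and the reserve absorbs the excess.

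To bound the reserve's cost, we compare it with a process that magnifies every posterior vacancy probability by $1/\delta$. The predictable cost of this process is $O(1/\delta)$ times the optimum's, and the weight $w_u\le2\delta$ cancels that factor. Its martingale fluctuations may be large, but Lemma 1(b) does not charge them. Sections EC.1–EC.5 give the full proof.

## 5. Application I: Polylogarithmic Error Dependence

For $\beta\ge1$, call $X$ *$\beta$-decomposable* if, for every $\Delta>0$, it has a random partition into sets of diameter at most $\Delta$ that separates each pair $x,y$ with probability at most $\beta d(x,y)/\Delta$. The parameter is $O(1)$ for the line, trees and planar networks (Klein et al. 1993). It is $O(p)$ in doubling dimension $p$ (Gupta et al. 2003).

**Theorem 2.** *Let $\rho\in(0,1]$ and $\ell=\log_2(2/\rho)$. For every $k$, initial configuration and prediction, some randomized online policy satisfies*
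$$\mathbb E[\mathrm{ALG}]\lesssim\Gamma(\ell)\,(\mathrm{Opt}+\varphi_\rho)$$
*on every request sequence, where*

- *$\Gamma(\ell)=\beta\ell^3$ on $\beta$-decomposable spaces;*
- *$\Gamma(\ell)=\ell^2\log(n+1)$ on arbitrary $n$-point spaces;*
- *$\Gamma(\ell)=\ell^2$ on ultrametrics;*
- *$\Gamma(\ell)=\ell$ for caching, where all distances equal one.*

The error level need not be known.

**Corollary 1.** *Fix $\epsilon\in(0,1/4)$ and any online policy, with cost $\mathrm{ALG}_0$. For every prediction, one policy satisfies, whenever $\mathrm{Opt}>0$,*
$$\mathbb E[\mathrm{ALG}]\le(1+\epsilon)\min\Big\{\mathrm{Opt}+4\varphi,\ C\,\Gamma\Big(\log_2\big(2+\tfrac m{\mathrm{Opt}}\big)\Big)\mathrm{Opt},\ \mathbb E[\mathrm{ALG}_0]\Big\}+O\Big(\frac{k\log(k+1)}\epsilon\Big),$$
*where $C$ is an absolute constant.*

Both proofs appear in Section EC.6.

## 6. Application II: Tight Rates for Caching and the Line

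**Theorem 3.** *For caching, $R_m(\lambda)=\Theta(\log(2+\lambda))$.*

Randomization is essential. On $k+1$ pages, a deterministic policy can be made to miss all $T$ requests while $m\le T$ and $\mathrm{Opt}\le\lceil T/k\rceil$.

For caching, $m=\varphi$. On the line the two measures behave very differently.

**Theorem 4.** *For finite subsets of the line and $\lambda\ge2$,*
$$\lambda/77\le R_\varphi(\lambda)\le1+4\lambda,\qquad\sqrt{\log\lambda}\lesssim R_m(\lambda)\lesssim\log^3\lambda .$$

*Proof idea.* Groups of servers make excursions in random directions at $J$ scales, with larger excursions taking longer. An online policy learns each direction only when the group is needed, so it pays for every scale separately. The offline schedule advances all scales together. Opposite flows then cancel, and it pays for only about $\sqrt J$ scales. Section EC.7 proves both theorems.

## 7. Interpretation and Implementation Considerations

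**Evaluating forecasts.** Total distance error can misstate a forecast's value. Gross errors can be hedged at a polylogarithmic price. A very large number of tiny errors with the same total distance can cost a constant fraction of that total.

**Computation.** The planners solve minimum-cost flow problems, and Algorithm 1 is explicit given the posterior probabilities. The prior-free policy comes from a zero-sum game of exponential size. Our theorems therefore identify the attainable guarantees but do not give a polynomial-time policy.

## 8. Conclusion and Future Directions

With a predicted request sequence, $k$-server admits a ratio polylogarithmic in the number of mistakes per unit of optimal cost, on every class of spaces with bounded decomposition parameter. The linear dependence on distance error obtained by Chen et al. is nevertheless optimal up to a constant factor.

Three questions remain open. We do not know whether the factors $\beta$ and $\log(n+1)$ can be removed in general spaces. The exponent of $\log\lambda$ on the line lies between $1/2$ and $3$. Finally, we do not know whether Theorem 2 can be achieved in polynomial time.

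# Electronic Companion

## EC.1. Proof of Lemma 1

**Exchange.** Consider trajectories $\mu,\mu'$ on periods $a,\dots,b$, with constant masses $r<r'$. A trajectory's cost is its movement plus its penalties in $(a,b]$. Let $0<s\le r'-r$. We claim that there are trajectories of masses $r+s$ and $r'-s$ with no larger total cost. Moreover, they start at $\mu_a+\sigma$ and $\mu'_a-\sigma$ and end at $\mu_b+\sigma'$ and $\mu'_b-\sigma'$, where $\sigma,\sigma'\ge0$ have mass $s$.

View the trajectories as flows $f,f'$ in the time-expanded network. A source feeds layer $a$, a sink drains layer $b$, and penalties are convex arc costs. Decompose $f'-f$ conformally into cycles and simple source–sink paths. The paths have total value $r'-r$. Let $p$ be a portion of them of value $s$.

On every arc, $f+p$ and $f'-p$ lie between $f$ and $f'$ and have the same sum. Convexity shows that the total cost does not increase. Each simple path uses exactly one source arc and one sink arc, both forward, which gives $\sigma$ and $\sigma'$. With integral data, optimal flows and the decomposition can be chosen integral.

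**Resizing.** Apply the exchange on $[t,T]$ to an optimal trajectory from $\mu$ and one attaining $V_t^*(r)$, with $s=\big|r-|\mu|\big|$. One resulting trajectory has mass $|\mu|$, so it costs at least $V_t^*(|\mu|)$. The other starts at a state $\mu'$ satisfying
$$|\mu'|=r,\qquad\mu'\ge\mu\ \text{ or }\ \mu'\le\mu,\qquad G_t(\mu')\le G_t(\mu).\tag{2}$$
On states of equal mass, $G_t$ is convex and 1-Lipschitz. Resizing $\mu$ to the mass of $\nu$ therefore gives
$$G_t(\nu)\le G_t(\mu)+2\|\nu-\mu\|\quad\text{for all }\mu,\nu.\tag{3}$$

**Part (a).** Resize $\mu_{t-1}$ to a state $\mu'$ of mass $r_t$, using (2) at time $t-1$. This costs $\Delta|r_t-r_{t-1}|$. Then move to a minimizer $\mu_t$ in the definition of $V_{t-1}(\mu')$. We have
$$\|\mu_t-\mu'\|+\pi_t(\mu_t)=c_t(r_t)+G_{t-1}(\mu')-G_t(\mu_t).$$
Use $G_{t-1}(\mu')\le G_{t-1}(\mu_{t-1})$ and sum over $t$.

**Part (b).** Since $V_{t-1}(\nu_t)\le\pi_t(\nu_t)+V_t(\nu_t)$,
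$$G_{t-1}(\nu_t)+c_t(r_t)\le\pi_t(\nu_t)+G_t(\nu_t).$$
Resize $\nu_t$ to $\nu_t'$ of mass $r_{t-1}$, using (2) at time $t-1$. Conditional Jensen's inequality at this fixed mass gives
$$\begin{aligned}\mathbb E[G_{t-1}(\nu_t)\mid\mathcal F_{t-1}]&\ge G_{t-1}(\mathbb E[\nu_t'\mid\mathcal F_{t-1}])\\&\ge G_{t-1}(\nu_{t-1})-\|\mathbb E[\nu_t\mid\mathcal F_{t-1}]-\nu_{t-1}\|-\Delta\,\mathbb E[|r_t-r_{t-1}|\mid\mathcal F_{t-1}].\end{aligned}$$
Combine the two displays, sum over $t$, and use $G_T=0$.

**Part (c).** By definition, $\sum_{a<t\le b}c_t(r)$ is the minimum, over trajectories of mass $r$ on $[a,b]$, of the cost plus $G_b$ of the last state. In particular, $c_t(r)=\min_{|\mu|=r}\{\pi_t(\mu)+G_t(\mu)\}$. Enlarging a minimizer by (2) increases neither term, so $H_{t,j}\ge0$.

Next, apply the exchange with $s=1$ to minimizing trajectories of masses $j-1$ and $j'$. By (3), each terminal value of $G_b$ rises by at most $2\Delta$. Hence
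$$\sum_{a<t\le b}\big(c_t(j)+c_t(j'-1)\big)\le\sum_{a<t\le b}\big(c_t(j-1)+c_t(j')\big)+4\Delta.\qquad\square$$

## EC.2. Two Estimates for Posterior Probabilities

Fix a region $u$ of level $i\ge1$ and an index $j$, and suppress them in the notation. Put $I_t=\mathbb I(N_t(u)<j)$, so $h_t=\mathbb E[I_t\mid\mathcal F_t]$ and $I_0$ is deterministic. Summing $\mathrm{Var}(I)$ over $j$ gives $\mathrm{Var}(N(u))$.

**Lemma EC.1.** *Let $A_t=\mathbb E[z_\delta(h_t)\mid\mathcal F_{t-1}]-z_\delta(h_{t-1})$. Then*
$$\mathbb E\,\mathrm{Var}(y)\le8L\ln(1/\delta)\,\mathbb E\,\mathrm{Var}(I),\qquad\mathbb E\sum_t|A_t|\le\frac3\delta\,\mathbb E\,\mathrm{Var}(I).$$

*Proof.* For $a\in(0,1)$, let $b_t=\mathbb I(y_t<a)$. Then $b_0=I_0$. By Step 2 of the algorithm:

- $b$ switches to 1 only if $h_t>(1-a)\theta_i+a\delta$;
- $b$ switches to 0 only if $h_t\le(1-a)\theta_{i+1}$.

These thresholds differ by $g(a)=(1-a)/(2L)+a\delta$. Let $c\in[0,1]$ be their midpoint. Since $b$ is adapted,
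$$\frac{g(a)}2\,\mathbb E\,\mathrm{Var}(b)\le\mathbb E\sum_t(b_t-b_{t-1})(h_t-c)=\mathbb E\sum_t(b_t-b_{t-1})(I_t-c).$$
Summation by parts turns the last sum into
$$(b_T-b_0)(I_0-c)+\sum_t(b_T-b_{t-1})(I_t-I_{t-1}).$$
The first term is nonpositive because $b_0=I_0$, and the second is at most $\mathrm{Var}(I)$. Now $\mathrm{Var}(y)=\int_0^1\mathrm{Var}(b)\,da$ and $\int_0^1da/g(a)\le4L\ln(1/\delta)$. This proves the first bound.

The function $z_\delta$ is convex and $(1/\delta)$-Lipschitz, so $A_t\ge-\mathbb E[|I_t-I_{t-1}|\mid\mathcal F_{t-1}]/\delta$. Also,
$$\mathbb E\sum_tA_t=\mathbb E[z_\delta(h_T)-z_\delta(h_0)]\le\mathbb E|I_T-I_0|/\delta .$$
The second bound follows from $|A_t|=A_t+2[-A_t]_+$. $\square$

## EC.3. The Cost of the Fractional Allocation

Let $P=\sum_{t,v}\sum_{N_t(v)<j\le k}H^v_{t,j}$, where $v$ ranges over cells.

**Lemma EC.2.** *Steps 1–4 are well defined. The state $x_t$ has mass $k$, and $x_t(s_t)\ge1$ whenever $e_t\ne\bot$. Moreover,*
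$$\mathbb E\sum_t\big(\|x_t-x_{t-1}\|_{\mathcal T}+\Pi_t(x_t)\big)\lesssim\mathbb E\big[LP+L\ln(1/\delta)B+\Phi\big].$$

*Proof.* **Feasibility.** The interval in Step 2 is nonempty because $z_{\theta_{i+1}}\le z_{\theta_i}\le\tau_{\theta_i}$. Fix $t$ and put $S_\theta(u)=\sum_jz_\theta(h_t(u,j))$. This is the lower-tail mean, or expected shortfall, of $N_t(u)$:
$$S_\theta(u)=\min\big\{\mathbb E[ZN_t(u)\mid\mathcal F_t]:\ 0\le Z\le1/\theta,\ \mathbb E[Z\mid\mathcal F_t]=1\big\}.$$
Indeed, $\mathbb E[Z\,\mathbb I(N_t(u)\ge j)\mid\mathcal F_t]\ge z_\theta(h_t(u,j))$. Equality holds for all $j$ when $Z$ is concentrated on the smallest values of $N_t(u)$.

Since $N_t$ is additive over children $v$, the formula gives $S_\theta(u)\ge\sum_vS_\theta(v)$. For $u$ of level $i<L$, Step 2 and (1) now yield
$$q_t(u)\ge S_{\theta_{i+1}}(u)\ge\sum_vS_{\theta_{i+1}}(v)\ge w_u\sum_vS_\delta(v)+(1-w_u)\sum_vq_t(v).$$
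Thus
$$r_t(u)\ge\sum_vS_\delta(v)\ge0,\qquad r_0(u)=N_0(u).\tag{4}$$
Every region $v$ containing $e_t$ has $h_t(v,1)=0$. Hence $r_t(u)\ge1$ when $e_t\in u$, which makes Step 3 possible. The requested cell has $y_t(v,1)=1$. Induction up the tree shows that $x_t^u$ has mass $q_t(u)$, and that $x_t^u(s_t)\ge1$ when $e_t\in u$.

**One reserve.** Fix $u$ of level below $L$. Let $P(u)$ and $B(u)$ be the parts of $P$ and $B$ contributed by proper descendants of $u$. Let $m(u)$ count the mismatched periods with $e_t\in u$ or $e_t^*\in u$.

Write $\|\sigma\|_u=\sum_{u'}D_{u'}|\sigma[u']|$, summed over proper descendants of $u$ in $\mathcal T$. The reserve planner's norm satisfies
$$\|\sigma\|_u\le\|\sigma\|\le\|\sigma\|_u+2D_u|\sigma[u]|.\tag{5}$$

Define a comparison state $\nu_t$ by its subtree masses:

- each slot $(v,j)$ has mass $z_\delta(h_t(v,j))$;
- each proper subregion $u'$ has subtree mass $S_\delta(u')$;
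- the total mass is $r_t(u)$.

Superadditivity and (4) make this a nonnegative measure. It is adapted and starts at the planner's initial state.

We have $1-z_\delta(h)\le h/\delta$, and $\nu_t(s_t)=1$ when $e_t\in u$. Therefore
$$\mathbb E\sum_t\pi_t(\nu_t)\le\mathbb E[P(u)/\delta+2D_um(u)].$$
By (5) and the second bound of Lemma EC.1,
$$\mathbb E\sum_t\|\mathbb E[\nu_t\mid\mathcal F_{t-1}]-\nu_{t-1}\|\lesssim\mathbb E[B(u)/\delta+D_u\mathrm{Var}(r(u))].$$
By Lemma 1(a) and (b), the planner's expected movement and penalties are at most a constant times the sum of these two right-hand sides.

Suppose Step 3 moves mass $a_t$ within the copy. This adds at most $4D_ua_t$ to movement and at most $2Da_t$ to slot penalties. Unless period $t$ is mismatched, $2D_ua_t\le\pi_t(\mu_t^u)$. In every period, $a_t\le1$. The same cost bound therefore holds for $\hat\mu^u$.

Multiply this bound by $w_u\le2\delta$ and use the definition of $r_t(u)$. The weighted expected movement and slot penalties of $\hat\mu^u$ are
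$$\lesssim\mathbb E\Big[P(u)+B(u)+\delta D_um(u)+D_u\Big(\mathrm{Var}(q(u))+\sum_{v\text{ child of }u}\mathrm{Var}(q(v))\Big)\Big].\tag{6}$$

**Summation.** Step 4 gives
$$\|x_t^u-x_{t-1}^u\|_u\le w_u\|\hat\mu_t^u-\hat\mu_{t-1}^u\|_u+\sum_{v\text{ child of }u}\big(\|x_t^v-x_{t-1}^v\|_v+D_v|q_t(v)-q_{t-1}(v)|\big).$$
By convexity, the slot penalty of $x_t^u$ is at most $w_u$ times that of $\hat\mu_t^u$, plus the slot penalties of its children. In a cell, $1-y_t\le2h_t$. Thus the cell states $x^v$ have total expected penalty at most $2\,\mathbb EP$.

Unrolling the recursion leaves these cell penalties, the terms (6), and the variations of $y$ and $q$ weighted by edge lengths. By the first bound of Lemma EC.1, all the weighted variations, including those in (6), have total expectation $\lesssim L\ln(1/\delta)\,\mathbb EB$. Finally,
$$\sum_uP(u)=LP,\qquad\sum_uB(u)\le LB,\qquad\delta\sum_uD_um(u)\le\Phi .$$
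The last inequality holds because a mismatched period is counted in at most two regions per level and $4\delta=D$. $\square$

## EC.4. Rounding

Call a random integral state $\xi$ of mass $k$ *balanced for $x$* if $\mathbb E\xi=x$ and $\xi[u]\in\{\lfloor x[u]\rfloor,\lceil x[u]\rceil\}$ for every node $u$.

**Lemma EC.3.** *Let $\xi$ be balanced for $x$, and let $x'$ have mass $k$. Then $\xi$ can be coupled with a state $\xi'$ balanced for $x'$ such that $\mathbb E\|\xi'-\xi\|_{\mathcal T}\le19\|x'-x\|_{\mathcal T}$.*

*Proof.* Let $g_u$ be the distance to the interval $[\lfloor x'[u]\rfloor,\lceil x'[u]\rceil]$, and put $\Psi(\xi')=\sum_uD_u\,\mathbb Eg_u(\xi'[u])$. Among couplings with integral $\xi'$ of mass $k$ and mean $x'$, minimize
$$\mathbb E\|\xi'-\xi\|_{\mathcal T}+9\Psi(\xi').$$

Since $g_u$ is linear between consecutive integers, $\Psi(\xi)\le\|x'-x\|_{\mathcal T}$. Move each unit of $\xi$ according to an optimal transport plan from $x$ to $x'$. The result has mean $x'$, expected movement at most $\|x'-x\|_{\mathcal T}$, and $\Psi\le2\|x'-x\|_{\mathcal T}$. The minimum is therefore at most $19\|x'-x\|_{\mathcal T}$.

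Suppose a minimizer is unbalanced. Let $u$ be a highest offending node and $p$ its parent. Take an outcome whose count at $u$ lies outside the interval, and another whose count lies strictly on the opposite side of $x'[u]$. Name them $A,A'$ so that $A[u]\ge A'[u]+2$. Since $p$ is balanced, $A'$ has more mass than $A$ in the subtree of $p$ outside that of $u$.

Descend from $u$ through subtrees in which $A$ has more mass, to a node $a$ with $A(a)>A'(a)$. Likewise descend from $p$, avoiding $u$, to a node $a'$ with $A'(a')>A(a')$. On equal small probability masses, move one unit from $a$ to $a'$ in $A$, and one from $a'$ to $a$ in $A'$.

The mean is unchanged. Per unit of probability, movement rises by at most $8D_u$. The sum of the two values of $g_u$ falls by at least one, and by convexity no other term of $\Psi$ rises. The objective falls, which is a contradiction. $\square$

Apply the lemma successively, conditional on the requests and starting from $\xi_0=x_0$. This is an online procedure. Balance gives $\xi_t(s_t)\ge1$ and $\mathbb E\,\Pi_t(\xi_t)=\Pi_t(x_t)$.

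## EC.5. Proof of Theorem 1

Let $K=\sum_v\big(G_0^v+\sum_tc_t^v(k)\big)\ge0$, where $G_0^v$ is evaluated at the initial state of cell $v$.

**The offline schedule.** Fix a request sequence. Let $\nu_t$ be the optimal configuration restricted to cell $v$. If both $e_t$ and $e_t^*$ lie in $v$, shift the server at $e_t$ to $e_t^*$ for that period.

Summed over cells, these states have movement and penalties at most $\mathrm{Opt}+B+2\Phi$. Lemma 1(b), applied to this deterministic process, gives
$$K+P=\sum_v\Big(G_0^v+\sum_tc_t^v(N_t(v))\Big)\le\mathrm{Opt}+2B+2\Phi.\tag{7}$$

**The physical policy.** Let $M=\sum_t\|\xi_t-\xi_{t-1}\|_{\mathcal T}$. When a unit of $\xi$ leaves a cell, that cell's planner releases a server. The server waits in place until the unit enters a cell, and then goes where that cell's planner requires it. The distance is at most the diameter of the smallest region containing both cells. This is at most the unit's travel on $\mathcal T$, so transfers cost at most $M$ in total.

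The requested cell always holds a server. The round trip in Step 6 costs at most $2\zeta_t$ plus that planner's current penalty. Lemma 1(a) therefore gives
$$\mathrm{ALG}\le\sum_v\Big(G_0^v+\sum_tc_t^v(\xi_t[v])\Big)+2M+2\Phi .$$

Let $O_t\subseteq\{1,\dots,k\}$ index the occupied slots of $v$. By Lemma 1(c),
$$c_t^v(\xi_t[v])\le c_t^v(|O_t|)=c_t^v(k)+\sum_{j\notin O_t}H^v_{t,j}+\Big(\sum_{j'\in O_t,\ j'>|O_t|}H^v_{t,j'}-\sum_{j\notin O_t,\ j\le|O_t|}H^v_{t,j}\Big).$$
The two index sets in the parentheses have equal size and are initially empty. Pair their elements, and keep each pair for as long as both members remain. Every pair has $j<j'$, so it contributes at most $4D$ over its lifetime, again by Lemma 1(c).

A single insertion into or deletion from $O_t$ creates at most two new pairs and contributes at least $D/2$ to $M$. The parenthesized terms thus total at most $16M$, and
$$\mathrm{ALG}\le K+\sum_t\Pi_t(\xi_t)+18M+2\Phi .$$
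Together with Lemmas EC.2 and EC.3 and inequality (7), this proves the theorem's bound in expectation over the prior.

**Removing the prior.** For fixed $T$, there are finitely many request sequences and finitely many deterministic lazy policies. Consider the zero-sum game whose payoff is ALG minus the claimed bound. We have shown that every prior admits a response with nonpositive expected payoff. By the minimax theorem, one randomized policy has nonpositive expected payoff on every sequence of length $T$.

Represent these policies by their action probabilities at each finite history. As $T\to\infty$, a diagonal subsequence converges at every history. The expected cost on a fixed finite-support sequence is continuous in finitely many of these probabilities. The limit policy therefore satisfies the bound on every sequence. $\square$

## EC.6. Proofs of Theorem 2 and Corollary 1

**Theorem 2.** In the first three cases, take $L=\lceil\ell\rceil$ and $D=2^{-L}\le\rho$. Draw the hierarchy independently of the requests and apply Theorem 1.

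- *Decomposable spaces.* Let $\mathcal P_i$ be the common refinement of independent partitions at scales $2^{-1},\dots,2^{-i}$. It separates $x,y$ with probability at most $2^{i+1}\beta d(x,y)$. Hence $\mathbb EB\le4\beta L\,\mathrm{Opt}$ and $\mathbb E\Phi\le3\beta\varphi_\rho$.
- *Arbitrary $n$-point spaces.* Fakcharoenphol et al. (2004) give a random hierarchy with $\sum_i2^{-i}\Pr(\mathcal P_i\text{ separates }x,y)\lesssim\log(n+1)\,d(x,y)$. Hence $\mathbb EB\lesssim\log(n+1)\,\mathrm{Opt}$ and $\mathbb E\Phi\lesssim\log(n+1)\,\varphi_\rho$.
- *Ultrametrics.* Use the closed balls of radius $2^{-i}$. Then $B\le4\,\mathrm{Opt}$ and $\Phi\le\varphi_\rho$.
- *Caching.* Take $L=1$, singleton cells and $D=\rho/2$. Then $B=\mathrm{Opt}$ and $\Phi\le\varphi_\rho$. $\square$

**Corollary 1.** Given $N$ online policies on a configuration space of diameter at most $k$, the combiner of Blum and Burch (2000) has expected cost at most $1+\epsilon$ times the smallest of their costs, plus $O(k\log N/\epsilon)$. Apply it, conditionally on their random choices, to the following policies:

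- the given policy;
- the replanning policy of Chen et al. (2025), whose cost is at most $\mathrm{Opt}+4\varphi+\max\{k,2\}$;
- the work function algorithm, whose cost is at most $(4k-2)\,\mathrm{Opt}$ (Emek et al. 2010; Chen et al. 2025 treat coincident servers);
- the policies of Theorem 2 for $\rho=2^{-i}$, $0\le i\le k$.

Put $i=\lceil\log_2(1+m/\mathrm{Opt})\rceil$. If $i\le k$, then $\varphi_{2^{-i}}\le\mathrm{Opt}$ and Theorem 2 gives the middle term. If $i>k$, the work function algorithm gives it. $\square$

## EC.7. Proofs of Theorems 3 and 4

The upper bounds follow from Theorem 2 and the replanning bound just quoted. It remains to prove the lower bounds.

**Padding.** Fix a space with more than $k$ points. Suppose that, for arbitrarily large $V$, there are a prediction and a distribution on sequences of one fixed length such that:

- the error is always at most $\lambda V$;
- $\mathbb E\,\mathrm{Opt}\le V$;
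- every policy has $\mathbb E[\mathrm{ALG}]\ge\kappa V$.

Append a correctly predicted suffix cycling through $k+1$ points. Choose its length so that its optimum from the best starting configuration lies in $[V,V+1]$. The error is now at most $\lambda\,\mathrm{Opt}$ on every sequence, while $\mathbb E\,\mathrm{Opt}\le2V+k+1$. Letting $V\to\infty$ shows that the optimal ratio at level $\lambda$ is at least $\kappa/2$.

**Caching.** Request $T$ independent uniform pages from a set of $k+1$, under any prediction of length $T$. Then $m\le T$ and $\mathbb E[\mathrm{ALG}]\ge T/(k+1)$.

Let $\mathsf H_k$ be the $k$th harmonic number. A maximal phase with $k$ distinct pages has expected length $(k+1)\mathsf H_k$, and the optimum misses at most once per phase. This is the classical paging lower bound (Fiat et al. 1991). For large $T$, padding applies with $V=2T/((k+1)\mathsf H_k)$. It gives $R_m(\lambda)\ge\mathsf H_k/4$ whenever $\lambda\ge(k+1)\mathsf H_k/2$, which proves Theorem 3. Uniform metrics are ultrametrics and sit on the leaves of a star, so the same bound holds for ultrametrics, trees and planar networks. $\square$

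**The line: locations.** Fix $J\ge1$, and put $\Lambda=8^J$ and $\eta=2^{-J}$. We work in $[0,\Lambda]$ and rescale at the end.

For $1\le j\le J$, divide the interval into blocks of length $\ell_j=8^j$, and put $F_j=2^{j-1}$. A block with center $z$ contains the following points, for $0\le i<F_j$:

- a *home* at $z+2i\eta$;
- a left and a right *target* at $z\pm\ell_j/4+2i\eta$;
- a *base* at distance $\eta$ to the right of each of these targets.

The numbers $z$ and $z\pm\ell_j/4$ are distinct even integers over all levels and blocks. Each cluster of points has width less than one. All points are therefore distinct and at least $\eta$ apart.

Start one server on every home and every base. Level $j$ has $M_j=F_j\Lambda/\ell_j$ homes. Since $M_{j+1}=M_j/4$, we have $\sum_{i\ge j}M_i\le\frac43M_j$.

**Requests.** There are $Q2^J$ rounds, where $Q$ is arbitrary. Round $s$ has level $j$ if $s\equiv2^{j-1}\pmod{2^j}$. Rounds divisible by $2^J$ contain no requests.

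In a round of level $j$, let $A$ consist of all bases and all homes of levels below $j$. Each level-$j$ block chooses a side by a fresh fair coin. Let $U$ be the set of $M_j$ targets on the chosen sides. The round has two stages:

1. Make $\ell_j/\eta$ passes through $A$.
2. Make $\ell_j/\eta$ further passes. Each requests all of $A$. It then requests, for each level-$j$ base, its target if that target lies in $U$, and the base itself otherwise.

The prediction always names the base in those last positions and is correct elsewhere. The round has distance error exactly $M_j\ell_j=F_j\Lambda$. There are $Q2^{J-j}$ rounds of level $j$, so
$$\varphi=QJ2^{J-1}\Lambda .$$

**Online cost.** Fix a deterministic policy and a round of level $j$, and let $W$ be the cost of that round. In any pass, each requested point that is uncovered at the start costs at least $\eta$.

Let $C_1$ be the configuration at the start of the first-stage pass that misses the fewest points of $A$, say $a_1$. It is independent of this round's coins. Define $C_2$ and $a_2$ in the same way for the second stage and the set $A\cup U$. Then $(a_1+a_2)\ell_j\le W$.

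Put $h=\ell_j/8$. Around each level-$j$ side cluster, consider the function that equals $h$ on the cluster's convex hull and falls to zero with slope one. These functions have disjoint supports. Let $f$ be their sum over the chosen sides, and write $f(C)$ for the sum of $f$ over a configuration $C$. Since $f$ is 1-Lipschitz, $W\ge f(C_2)-f(C_1)$.

We have $f(C_2)\ge f(A)+hM_j-ha_2$. Apart from one server on each covered point of $A$, the configuration $C_1$ has at most $\frac43M_j+a_1$ servers. Each of these has expected $f$-value at most $h/2$ over the coins. Thus
$$\mathbb EW\ge\frac{hM_j}3-h\,\mathbb E[a_1+a_2]\ge\frac{M_j\ell_j}{24}-\frac{\mathbb EW}8 .$$
Hence $\mathbb EW\ge M_j\ell_j/27$. Summing over rounds gives $\mathbb E[\mathrm{ALG}]\ge\varphi/27$, and averaging extends this to randomized policies.

**Offline cost.** For level $j$, group the rounds into consecutive cycles of length $2^j=2F_j$. In each of the first $F_j$ rounds of a cycle, every block sends its next server from its home to its target on the side chosen for that cycle. In the last $F_j$ rounds, these servers return in the same order. All moves precede the round's requests. In a round of level $j$, level $j$ is fully deployed and all lower levels are home, so every request is covered.

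Servers are interchangeable. The change of configuration in one round therefore costs only $\int|\sum_jg_j(x)|\,dx$, where $g_j(x)\in\{-1,0,1\}$ is the signed number of level-$j$ moves across $x$. The functions $g_j$ are independent, and $\int g_j^2=\Lambda/4$.

Let $i<j$. In each level-$i$ block, $\mathbb Eg_i$ integrates to zero and vanishes on the first quarter of the block. Every discontinuity of $\mathbb Eg_j$ lies within the first unit of some level-$i$ block. Consequently $\int\mathbb Eg_i\,\mathbb Eg_j=0$. By Cauchy–Schwarz,
$$\mathbb E\int\Big|\sum_jg_j\Big|\le\Big(\Lambda\cdot\frac{J\Lambda}4\Big)^{1/2}=\frac{\Lambda\sqrt J}2 .$$
Summing over the $Q2^J$ rounds gives $\mathbb E\,\mathrm{Opt}\le\varphi/\sqrt J$.

**Conclusion.** Rescale by $1/\Lambda$ and apply padding with $V=\varphi/\sqrt J$. This gives $R_\varphi(\sqrt J)\ge\sqrt J/54$. Taking $J=\lfloor\lambda^2\rfloor\ge\lambda^2/2$ yields $R_\varphi(\lambda)\ge\lambda/77$.

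After rescaling, every error has size exactly $16^{-J}$, so $m=16^J\varphi$. Hence $R_m(16^J\sqrt J)\ge\sqrt J/54$, which gives $R_m(\lambda)\gtrsim\sqrt{\log\lambda}$. This proves Theorem 4. $\square$
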